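# Exact Gibbs Learning Curves for a Class of Markov Decision Processes with Undiscounted Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gibbs algorithm for a Markov decision process (MDP) scores every policy by an independent random walk of $T$ steps and keeps the top scorer. Saul and Singh bounded its regret from above for one $N$-state MDP, in the limit $T,N\to\infty$ with $T/N\to\alpha$. We solve this limit exactly for *dense* MDPs, whose parameters vary continuously with a state type and whose transitions, apart from self-loops, have probability of order $1/N$. At every $\alpha$, the selected policy concentrates on the solutions of a variational problem. Unless the top score saturates at the largest reward, we also find the exact exponential probability of every other outcome. When optimal actions are almost everywhere unique and the return has nonzero variance, we compute the large-$\alpha$ regret, with its constant, for action gaps that obey a power law or stay away from zero. In Saul and Singh's example with uniform rewards, the exponent $2/3$ of their bound is exact, the bound is asymptotically at least ten times too large, and the learning curve jumps if the mining probability is near one.

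## 1 Introduction

An agent that ranks policies by sampled returns tends to select one that was lucky as well as good. With exponentially many policies, luck matters even after long evaluations. The learning curve records its cost, the regret of the selected policy, as a function of the exploration time $T$ per policy.

Saul and Singh [14] studied this curve for the Gibbs algorithm on an EXPLORE/MINE problem with $N$ states. Building on work in supervised learning [8] and discounted MDPs [13], they took the thermodynamic limit $T/N\to\alpha$. Their main result, eq. (42) of [14], bounds the probability of selecting a policy from a given region by comparing each policy there with the optimal one. For uniform rewards it gives a regret bound of order $\alpha^{-2/3}$. They gave no converse. They suggested that the rate might depend on the reward distribution, and asked which learning behaviors can occur.

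Later theory has mostly treated learners that share experience among policies, through polynomial-time guarantees [11], optimal cumulative regret [2] and large deviation rates [9]. Those learners are far more economical than the Gibbs algorithm, and their analyses do not determine its learning curve. To our knowledge, [14] has remained the best result on that question.

In this paper we replace the inequality of [14] by an equality, for a class of dense MDPs that contains the original example.

- Theorem 1 locates the selected policy at every $\alpha$. Outside the saturated regime it gives the exact exponent of the selection probability. In that regime the limit is also unique for generic rewards and almost every $\alpha$.
- Theorem 2 assumes almost everywhere unique optimal actions and nonzero variance. It gives the regret, with its constant, in two cases: $\alpha^{-(\kappa+1)/(\kappa+2)}$ for action gaps with power law $\kappa$, and $(\ln\alpha)/\alpha$ for gaps bounded away from zero. Every exponent in $(1/2,1)$ occurs within the EXPLORE/MINE family.
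- Theorem 3 shows that for atomless rewards with supremum one, the EXPLORE/MINE learner does no better than chance below a critical $\alpha$. For uniform rewards and mining probability near one, it then jumps to near optimality.

Several tools are borrowed. Balancing an entropy against a rate function to locate the maximum of independent variables is the method of the random energy model [3, 10]. At large $\alpha$ our calculation parallels its Gaussian version in a random field [1, 4]. The variational formula for the top eigenvalue is due to Donsker and Varadhan [5]. Power-law gap conditions are familiar in classification, where the same exponents arise [12], and in control [6]. Discontinuous learning is known for the binary perceptron [7]. The added difficulty here is that each score comes from a different Markov chain whose size grows with $T$. A walk can also linger at one state, so the limiting cumulant function need not be smooth.

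Section 2 defines the model, section 3 counts policies, and section 4 computes the probability of overestimating a return. Section 5 derives the learning curves and section 6 concludes. The appendix contains the eigenvalue calculations.

## 2 Markov Decision Processes

### 2.1 Background

Each state $i\le N$ has a *type* $x_i$ in a compact metric space $X$. The empirical distribution of the types converges weakly to a measure $\rho$ with full support. Let $A$ be a finite set of at least two actions, and put $Z=X\times A$. We call the MDP *dense* if action $a$ in state $i$ earns $R(x_i,a)$ and leads to state $j$ with probability

$$P^a_{ij}=d(x_i,a)\,1\{i=j\}+\frac{k(x_i,a,x_j)+o(1)}{N}. \tag{1}$$

The $o(1)$ is uniform. The functions $R:Z\to[0,1]$, $d:Z\to[0,1)$ and $k:Z\times X\to(0,\infty)$ are continuous, and $d(z)+\int k(z,y)\rho(dy)=1$. We write $\delta=\min k$ and $R_{\max}=\max R$.

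A policy $\pi=(a_1,\dots,a_N)$ has an ergodic transition matrix $P^\pi$ for large $N$. Its expected return per unit time is $v^\pi$. We abbreviate $z_i=(x_i,a_i)$, and write $p(f)$ for $\int f\,dp$.

### 2.2 Gibbs learning

For each policy, independently, the Gibbs algorithm runs a walk $i_1,\dots,i_T$ from a uniform initial state and records

$$\hat v^\pi=\frac1T\sum_{t=1}^TR(z_{i_t}).$$

It outputs a policy with the largest $\hat v^\pi$, breaking ties uniformly. The true return of this policy is $v^{\rm gibbs}$. Throughout, $N\to\infty$ and $T/N\to\alpha\in(0,\infty)$. Limits in other parameters are taken afterwards.

### 2.3 Example

In the MDP of [14], the type of a state is a reward $r\in[0,1]$ drawn independently from $\rho$. The action EXPLORE ($a=0$) earns nothing and jumps to a uniform state. The action MINE ($a=1$) earns $r$, stays put with probability $\Delta\in(0,1)$, and otherwise jumps uniformly. For almost every draw of the rewards this MDP is dense, with

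$$X=\operatorname{supp}\rho,\qquad R=ar,\qquad d=a\Delta,\qquad k=1-a\Delta .$$

With $\mu=N^{-1}\sum a_i$ and $\omega=N^{-1}\sum a_ir_i$, the return is [14]

$$v^\pi=\frac{\omega}{1-\Delta+\Delta\mu}. \tag{2}$$

## 3 Policy space

The coordinates $(\mu,\omega)$ determine the return but not its large deviations. We therefore represent a policy by its whole *profile* $p^\pi$, the empirical distribution of $z_1,\dots,z_N$.

Limits of profiles lie in the compact convex set $\mathcal P$ of measures $p=m(a|x)\rho(dx)$ on $Z$. Any neighborhood of $\mathcal P$ contains all profiles once $N$ is large. Fix a metric for weak convergence, with open balls $U(p,\epsilon)$. Let $p_0$ be the profile with $m\equiv1/|A|$, and write $p_\eta=(1-\eta)p+\eta p_0$ for $0<\eta<1$. This mixture has full support.

**Value functions**

For $f\in C(Z)$ define

$$P_pf(z)=d(z)f(z)+\int k(z,y)f(y,a)\,p(dy,da).$$

This Markov operator satisfies $P_pf\ge\delta p(f)$ for $f\ge0$, so it contracts oscillations by the factor $1-\delta$. It therefore has a unique stationary law $\phi_p$. Set $v(p)=\phi_p(R)$ and $h_p=\sum_{n\ge0}(P_p^nR-v(p))$. Then

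$$h_p-P_ph_p=R-v(p),\qquad |h_p|\le1/\delta. \tag{3}$$

The convergence is uniform in $p$, so $\phi_p$, $v(p)$ and $h_p$ are continuous in $p$.

If $p^\pi\to p$, then (1) and the uniform continuity of $k$ give

$$\max_i\Big|\sum_jP^\pi_{ij}f(z_j)-P_pf(z_i)\Big|\to0\qquad(f\in C(Z)). \tag{4}$$

Taking $f=h_p$ and averaging over the stationary law of $P^\pi$ shows that $v^\pi\to v(p)$.

**Entropy**

The entropy of $p\in\mathcal P$ is

$$S(p)=-p(\ln m)=\ln|A|-\mathrm{KL}(p\|p_0).$$

It is strictly concave and upper semicontinuous. Below, an identity for $\lim_{\epsilon\downarrow0}\lim_N$ is asserted for both the upper and the lower limit in $N$.

**Lemma 1.** *For $p\in\mathcal P$,* $\ \lim_{\epsilon\downarrow0}\lim_N N^{-1}\ln\#\{\pi:p^\pi\in U(p,\epsilon)\}=S(p)$.

*Proof.* Approximate $m$ in $L^1(\rho)$ by continuous probability vectors, and mix with a little of the uniform vector. This gives a continuous positive $m'$ whose profile $p'$ is arbitrarily close to $p$, with both $S(p')$ and $-p(\ln m')$ arbitrarily close to $S(p)$.

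Consider the probability distribution $Q(\pi)=\prod_im'(a_i|x_i)=\exp(Np^\pi(\ln m'))$. On a small ball around $p$, the quantity $-N^{-1}\ln Q(\pi)$ is close to $-p(\ln m')$. The total mass is at most one, which gives the upper bound. Under $Q$, the law of large numbers gives $p^\pi\to p'$ and $-N^{-1}\ln Q(\pi)\to S(p')$ in probability. This gives the lower bound. ∎

In particular, every $p\in\mathcal P$ is a limit of profiles, and the optimal return converges to $v^*=\max_{\mathcal P}v$.

## 4 Estimation errors

### 4.1 Large deviations

Let $e^{\Lambda_p(\psi)}$ be the spectral radius of the transfer operator $K=e^{\psi R}P_p$ on $C(Z)$. For real $u$ and a probability measure $t$ on $Z$, define

$$J_p(u)=\sup_{\psi\ge0}\{\psi u-\Lambda_p(\psi)\},\qquad I_p(t)=\sup_{f\in C(Z),\,f>0}t\Big(\ln\frac f{P_pf}\Big). \tag{5}$$

The asymptotic variance of the return is $\sigma(p)^2=\phi_p(W_p)$, where $W_p=P_p(h_p^2)-(P_ph_p)^2$.

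**Lemma 2.**

(a) *$J_p(u)=\min\{I_p(t):t(R)\ge u\}$. This function is convex and nondecreasing in $u$, and lower semicontinuous in $(p,u)$. For fixed $t$, $I_p(t)$ is convex in $p$.*

(b) *$J_p(u)=0$ for $u\le v(p)$, and $J_p(u)\ge\delta(u-v(p))^2/8$ otherwise.*

(c) *$J_{p_\eta}\le J_p-\ln(1-\eta)$, and $J_{p_\eta}$ is finite and continuous on $(-\infty,R_{\max})$.*

(d) *As $y\downarrow0$, $J_p(v(p)+y)\sim y^2/(2\sigma(p)^2)$, uniformly over profiles with $\sigma(p)$ bounded away from zero.*

*Proof.* (a) We have

$$\Lambda_p(\psi)=\inf_{f>0}\max_z\ln\frac{Kf(z)}{f(z)}. \tag{6}$$

Indeed, $Kf\le\lambda f$ bounds the spectral radius by $\lambda$. Conversely, if $\lambda$ exceeds the radius, then $f=\sum_n\lambda^{-n}K^n1$ satisfies $Kf<\lambda f$. By (6), $\Lambda_p(\psi)$ is upper semicontinuous in $p$, so $J$ is lower semicontinuous.

The expression $t(\ln(Kf/f))$ is convex in $\ln f$ and linear in $t$, and $t$ ranges over a compact convex set. The minimax theorem turns (6) into the formula of [5],

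$$\Lambda_p(\psi)=\max_t\{\psi\,t(R)-I_p(t)\}.$$

Thus the convex, nondecreasing, lower semicontinuous function $u\mapsto\min\{I_p(t):t(R)\ge u\}$ has conjugate $\Lambda_p$ on $\psi\ge0$. By biconjugation it equals $J_p$. Finally, $-\ln P_pf$ is convex in $p$.

(b) Jensen's inequality gives $I_p(\phi_p)=0$. For $0\le\lambda\le1/2$, take $f=1+\lambda\delta h_p$. By (3),

$$\ln\frac f{P_pf}\ge\frac{f-P_pf}{f}\ge\lambda\delta(R-v(p))-2\lambda^2\delta .$$

Integrate against $t$ and choose $\lambda=(t(R)-v(p))/4$.

(c) The first claim follows from $P_{p_\eta}\ge(1-\eta)P_p$. Also $P_{p_\eta}f\ge\delta\eta\,p_0(f)$ for $f\ge0$, so $\Lambda_{p_\eta}(\psi)\ge\ln(\delta\eta\,p_0(e^{\psi R}))$. Hence $J_{p_\eta}(u)\le-\ln(\delta\eta\,p_0\{R\ge u\})<\infty$ for $u<R_{\max}$. Continuity follows from convexity.

(d) As in (3), solve $\ell-P_p\ell=(W_p-\sigma(p)^2)/2$ with $\ell$ bounded uniformly in $p$. For $f=\exp(\psi h_p+\psi^2\ell)$, Taylor's formula gives $\ln(Kf/f)=\psi v(p)+\psi^2\sigma(p)^2/2+O(|\psi|^3)$, uniformly in $p$ and $z$. The spectral radius lies between the extremes of $Kf/f$, so

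$$\Lambda_p(\psi)=\psi v(p)+\tfrac12\psi^2\sigma(p)^2+O(|\psi|^3). \tag{7}$$

For small $y$, the concave function maximized in (5) is zero at $\psi=0$ and negative at $\psi=4y/\sigma(p)^2$. Its maximum lies between these points, and (7) evaluates it. ∎

### 4.2 Eigenvalues

The next lemma, proved in the appendix, relates $\Lambda_p$ to finite transfer matrices.

**Lemma 3.** *Let $\lambda^\pi(\psi)$ be the largest eigenvalue of $(e^{\psi R(z_i)}P^\pi_{ij})$, where $\psi\ge0$. If $p^\pi\to p$ and $p$ has full support, then $\liminf\ln\lambda^\pi(\psi)\ge\Lambda_p(\psi)$.*

In the example, $\Lambda_p$ is explicit. Suppose $1\in\operatorname{supp}\rho$, write $m(r)=m(1|r)$, and put

$$g_0=e^{-\theta},\qquad g_1(r)=\frac{1-\Delta}{e^{\theta-\psi r}-\Delta},\qquad G_m(\psi,\theta)=\int[mg_1+(1-m)g_0]\,d\rho .$$

The appendix shows that, for $\psi\ge0$,

$$\Lambda_p(\psi)=\min\{\theta\ge\psi+\ln\Delta:\ G_m(\psi,\theta)\le1\}. \tag{8}$$

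This is the limiting form of eq. (34) of [14]. The constraint on $\theta$ accounts for walks that stay at a single rich state.

### 4.3 Decay rates

**Lemma 4.** *Let $p^\pi\to p$ along any sequence of sizes $N\to\infty$. Then*

$$\limsup T^{-1}\ln\Pr[\hat v^\pi\ge u]\le-J_p(u).$$

*If $p$ has full support, then for every $u'<u$,*

$$\liminf T^{-1}\ln\Pr[\hat v^\pi\ge u']\ge-J_p(u).$$

*Proof.* Given $\psi\ge0$ and $\lambda>e^{\Lambda_p(\psi)}$, choose $f>0$ with $Kf<\lambda f$. By (4), the finite transfer matrices eventually satisfy the same inequality. Hence $\mathbb E e^{\psi T\hat v^\pi}\le\lambda^T\max f/\min f$, and Markov's inequality gives the upper bound.

For the lower bound, assume $J_p(u)<\infty$ and fix $0<\eta<u-u'$. Let $Y$ be the total reward of a walk of $L=\lfloor\sqrt T\rfloor$ steps from a uniform state. Any subsequence has a further subsequence along which

$$c_l=-\lim L^{-1}\ln\Pr[Y\ge Ll\eta]\in[0,\infty]$$

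exists for each integer $0\le l\le1/\eta$.

The entries of a nonnegative matrix sum to at least its spectral radius, so $\mathbb Ee^{\psi Y}\ge\lambda^\pi(\psi)^L/N$. Since $\ln N=o(L)$, Lemma 3 yields

$$\Lambda_p(\psi)\le\max_l\{\psi(l+1)\eta-c_l\}\qquad(\psi\ge0).$$

By linear programming duality, there is a probability vector $w$ on $\{l:c_l<\infty\}$ with

$$\sum_lw_l(l+1)\eta\ge u,\qquad\sum_lw_lc_l\le J_p(u).$$

Cut the walk into $n=\lfloor T/L\rfloor$ blocks. For each $l$, require $\lfloor w_ln\rfloor$ designated blocks to earn at least $Ll\eta$. Rewards are nonnegative, so this forces $\hat v^\pi\ge u-\eta-o(1)\ge u'$. Since $P^\pi_{ij}\ge\delta/(2N)$ for large $N$, the event is at least $(\delta/2)^n$ times as likely as for independent blocks with uniform starts. Its probability is therefore at least $\exp(-T\sum_lw_lc_l-o(T))$. ∎

## 5 Learning Curves

### 5.1 The thermodynamic limit

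A profile can be expected to produce the score $u$ when its entropy pays for the deviation. Accordingly, define

$$u_\alpha=\max\{u:\ \alpha J_p(u)\le S(p)\text{ for some }p\in\mathcal P\},\qquad M_\alpha=\{p\in\mathcal P:\ \alpha J_p(u_\alpha)\le S(p)\}. \tag{9}$$

By semicontinuity, the maximum exists and $M_\alpha$ is compact. Also $v^*\le u_\alpha\le R_{\max}$, so Lemma 2(b) gives

$$v^*-v(p)\le u_\alpha-v(p)\le\sqrt{8S(p)/(\delta\alpha)}\qquad(p\in M_\alpha). \tag{10}$$

Let $p^{\rm gibbs}$ be the profile of the selected policy.

**Theorem 1.** *Consider a dense MDP.*

(a) *For all $\alpha,\epsilon>0$ there is $c>0$ such that the following hold for large $N$ with probability at least $1-e^{-cN}$: the top score is within $\epsilon$ of $u_\alpha$, the profile $p^{\rm gibbs}$ is within $\epsilon$ of $M_\alpha$, and $v^{\rm gibbs}$ is within $\epsilon$ of $v(M_\alpha)$.*

(b) *If $u_\alpha<R_{\max}$, then for every $p\in\mathcal P$,*

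$$\lim_{\epsilon\downarrow0}\lim_N\frac1N\ln\Pr[p^{\rm gibbs}\in U(p,\epsilon)]=S(p)-\alpha J_p(u_\alpha). \tag{11}$$

(c) *Let $f_1,f_2,\ldots\in C(Z)$ take values in $[0,1]$ and have dense span. Fix $0<\epsilon<1$, and replace $R$ by $(1-\epsilon)R+\epsilon\sum_j\tau_jf_j$, with independent $\tau_j$ uniform on $[0,2^{-j}]$. Almost surely, $M_\alpha$ is a single profile for almost every $\alpha$ with $u_\alpha<R_{\max}$.*

Eq. (11) is the exact counterpart of eq. (42) of [14]. The level that a policy must beat is $u_\alpha$, rather than the score of the optimal policy.

*Proof.* Let $\mathcal N(p,\epsilon,u)$ be the sum of $\Pr[\hat v^\pi\ge u]$ over policies with $p^\pi\in U(p,\epsilon)$. Lemma 4 holds along every sequence, so by a diagonal argument it holds uniformly over shrinking balls. With Lemma 1 we get

$$\lim_{\epsilon\downarrow0}\limsup_NN^{-1}\ln\mathcal N(p,\epsilon,u)\le S(p)-\alpha J_p(u), \tag{12}$$

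$$\liminf_NN^{-1}\ln\mathcal N(p,\epsilon,u')\ge S(p)-\alpha J_p(u)\qquad(u'<u,\ \epsilon>0). \tag{13}$$

Inequality (13) follows first for $p$ of full support. For general $p$, apply it to $p_\eta$, use Lemma 2(c) and $S(p_\eta)\ge S(p)$, and let $\eta\downarrow0$.

*The top score.* If $u>u_\alpha$, the right side of (12) is negative for every $p$. Covering $\mathcal P$ by finitely many balls gives

$$\Pr[\max_\pi\hat v^\pi\ge u]\le e^{-cN}. \tag{14}$$

If $u<u_\alpha$, we claim that some profile $p'$ and some $u''>u$ satisfy $\alpha J_{p'}(u'')<S(p')$. Take $p\in M_\alpha$. If $v(p)>u$, use $p'=p_\eta$ and $u''=v(p_\eta)$ with $\eta$ small. Otherwise $J_p(u)=0<J_p(u_\alpha)<\infty$, and by convexity $p'=p$ works with any $u''\in(u,u_\alpha)$. Independence and (13) now give

$$\Pr[\max_\pi\hat v^\pi<u]\le\exp\Big(-\sum_\pi\Pr[\hat v^\pi\ge u]\Big)\le\exp(-e^{cN}). \tag{15}$$

*The upper bound.* For $u<u_\alpha$,

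$$\Pr[p^{\rm gibbs}\in U(p,\epsilon)]\le\exp(-e^{cN})+\mathcal N(p,\epsilon,u).$$

Apply (12) and let $u\uparrow u_\alpha$, using lower semicontinuity. This proves "$\le$" in (11) for every $\alpha$. The exponent is negative outside $M_\alpha$, so another finite covering shows that $p^{\rm gibbs}$ concentrates on $M_\alpha$. Part (a) follows, since $p^\pi\to p$ implies $v^\pi\to v(p)$.

*The lower bound.* Let $u_\alpha<u'<u<R_{\max}$. A policy wins if it scores at least $u'$ and all others score less. These events are disjoint, so independence and (14) give

$$\Pr[p^{\rm gibbs}\in U(p,\epsilon)]\ge\tfrac12\,\mathcal N(p,\epsilon,u')$$

for large $N$. For small $\eta$ the ball contains a ball around $p_\eta$. By (13), the lower exponent is at least $S(p_\eta)-\alpha J_{p_\eta}(u)$. Let $u\downarrow u_\alpha$ and then $\eta\downarrow0$, using Lemma 2(c). This proves (b).

*Uniqueness.* By Lemma 2(a), $u_\alpha$ is the maximum of $t(R)$ over the set $\{t:\alpha I_p(t)\le S(p)\text{ for some }p\}$, which does not depend on $R$. Hence $u_\alpha$ is convex in each $\tau_j$, and every maximizer $t$ supplies the subgradient $\epsilon t(f_j)$. A convex function of one variable is differentiable almost everywhere. By Fubini's theorem, almost surely and for almost every $\alpha$, all maximizers agree on every $f_j$. The maximizer $t$ is then unique.

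Every $p\in M_\alpha$ satisfies $\alpha I_p(t)\le S(p)$ for this $t$. If there were two such profiles, their midpoint would satisfy the inequality strictly, because $I_p(t)$ is convex in $p$ and $S$ is strictly concave. The exponent in (11) would then be positive, which is impossible. ∎

For the example, (9) reduces to a finite-dimensional problem. If $\rho$ has no atoms, $1\in\operatorname{supp}\rho$ and $u_\alpha<1$, the appendix shows that every profile in $M_\alpha$ has the form

$$m(r)=\big[1+e^{-\zeta(g_1(r)-g_0)}\big]^{-1} \tag{16}$$

for three numbers $\psi>0$, $\theta\ge\psi+\ln\Delta$ and $\zeta\ge0$.

### 5.2 Rates of convergence

For $h\in C(X)$, the function $P_ph$ does not depend on $p$; call it $Ph$. The Bellman operator contracts oscillations. Hence there are $h\in C(X)$ and a constant $g$ such that

$$D=g+h-R-Ph\quad\text{satisfies}\quad\min_aD(x,a)=0\ \text{ for all }x.$$

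Stationarity says that $(1-d)\phi_p=q_p\,p$, where $q_p(x)=\int k(z,x)\phi_p(dz)\ge\delta$. Therefore

$$g-v(p)=\phi_p(D)=p\Big(\frac{q_pD}{1-d}\Big), \tag{17}$$

and $g=v^*$.

Assume that for almost every $x$ exactly one action has $D(x,a)=0$. By (17) there is then a unique optimal profile $p^*$. Define

$$\gamma=\frac{q_{p^*}D}{1-d},\qquad F(\beta)=\int\ln\sum_ae^{-\beta\gamma(x,a)}\rho(dx),\qquad\sigma=\sigma(p^*).$$

The function $\gamma$ is the action gap, weighted by the time for which it is incurred. The decay of $F$ measures how many states have small gaps.

**Theorem 2.** *Consider a dense MDP with almost everywhere unique optimal actions and $\sigma>0$. In each of the following cases, $v^*-v(p)\sim E_\alpha$ as $\alpha\to\infty$, uniformly over $p\in M_\alpha$.*

(i) *If $F(\beta)\sim C\beta^{-\kappa}$ as $\beta\to\infty$, with $C,\kappa>0$, then*

$$E_\alpha=\kappa C\left[\frac{\sigma^2}{2(\kappa+1)C\alpha}\right]^{\frac{\kappa+1}{\kappa+2}}.$$

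(ii) *If the second smallest value of $\gamma(x,\cdot)$ has essential infimum $\gamma_0>0$, then*

$$E_\alpha=\frac{\sigma^2\ln\alpha}{2\gamma_0\,\alpha}.$$

*Proof.* By Lagrange duality,

$$s(E):=\max\{S(p):p(\gamma)\le E\}=\inf_{\beta\ge0}\{\beta E+F(\beta)\}.$$

This function is concave and nondecreasing, with $s(0)=0$. As $E\downarrow0$, the minimizing $\beta$ tends to infinity. In case (i) it follows that

$$s(E)\sim(\kappa+1)C\Big(\frac E{\kappa C}\Big)^b,\qquad b=\frac\kappa{\kappa+1}.$$

In case (ii), $\ln F(\beta)\sim-\gamma_0\beta$. Comparing the two terms at $\beta=(1\pm\eta)\gamma_0^{-1}\ln(1/E)$, and using their monotonicity, gives $s(E)\sim(E/\gamma_0)\ln(1/E)$. Here we put $b=1$. In both cases, substitution shows that

$$\frac{s(yE_\alpha)}{s(E_\alpha)}\to y^b,\qquad\sigma\sqrt{2s(E_\alpha)/\alpha}\sim\frac2bE_\alpha. \tag{18}$$

By monotonicity, the first limit is uniform for bounded $y\ge0$.

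Choose any $p_\alpha\in M_\alpha$. By (10), $v(p_\alpha)\to v^*$ and $u_\alpha-v(p_\alpha)\to0$. In particular $p_\alpha\to p^*$. Since $q_p\to q_{p^*}$ uniformly as $p\to p^*$, eq. (17) gives $v^*-v(p_\alpha)=(1+o(1))p_\alpha(\gamma)$. Write $p_\alpha(\gamma)=y_\alpha E_\alpha$. By Lemma 2(d) and (9),

$$u_\alpha-v^*\le-(1+o(1))y_\alpha E_\alpha+(1+o(1))\,\sigma\sqrt{2s(y_\alpha E_\alpha)/\alpha}.$$

A profile attaining $s(E_\alpha)$ also converges to $p^*$. Using it in (9) gives

$$u_\alpha-v^*\ge(2/b-1-o(1))E_\alpha .$$

Concavity implies $s(yE)\le\max(1,y)s(E)$, so these two inequalities keep $y_\alpha$ bounded. By (18), each limit point $y$ satisfies $(2/b)y^{b/2}-y\ge2/b-1$. The left side has its unique maximum at $y=1$, where equality holds. Hence $y_\alpha\to1$. ∎

**Example**

For the EXPLORE/MINE problem, let $v^*$ solve $(1-\Delta)v^*=\int(r-r_c)_+\,d\rho$ with $r_c=\Delta v^*$. The function $h(r)=-v^*+(r-r_c)_+/(1-\Delta)$ has $\rho(h)=0$, so $Ph=dh$. It solves the Bellman equation, since

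$$D(r,0)=\frac{(r-r_c)_+}{1-\Delta},\qquad D(r,1)=(r_c-r)_+ .$$

Assume that $\rho$ is not a point mass and has no atom at $r_c$. Put $\mu^*=\rho\{r>r_c\}$ and $B=1-\Delta+\Delta\mu^*$. Then $q_{p^*}=(1-\Delta)/B$, and the wrong action has $\gamma=|r-r_c|/B$. On the support of $p^*$, the function $h_{p^*}$ equals $h$ up to a constant. Thus

$$\sigma^2=\phi_{p^*}\big((1-d^2)h^2\big)=\frac{1-\Delta}B\left[(1-\mu^*)v^{*2}+\frac{1+\Delta}{(1-\Delta)^2}\int_{r>r_c}(r-v^*)^2d\rho\right]>0 .$$

Suppose that $\rho\{|r-r_c|\le y\}\sim cy^\kappa$ as $y\downarrow0$. Integration by parts and dominated convergence put us in case (i), with

$$C=cB^\kappa\int_0^\infty\frac{y^\kappa\,dy}{1+e^y}.$$

Every $\kappa>0$ occurs: take a density proportional to $|r-\frac12|^{\kappa-1}$, and choose $\Delta$ with $(1-\Delta)/(2\Delta)=\int(r-\frac12)_+d\rho$. The rate therefore does depend on the reward distribution. If $r_c\notin\operatorname{supp}\rho$, case (ii) applies, so even a positive gap does not produce perfect learning at large finite $\alpha$.

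For uniform rewards, $B=\sqrt{1-\Delta^2}$, $v^*=1/(1+B)$, $\kappa=1$ and $C=\pi^2B/6$. The regret is asymptotic to

$$E_\alpha=\left(\frac{\pi^2\sigma^4\sqrt{1-\Delta^2}}{96}\right)^{1/3}\alpha^{-2/3}. \tag{19}$$

At $\Delta=3/4$, the value used in [14], this is about $0.181\,\alpha^{-2/3}$.

To compare, suppose the criterion of [14] is given exact eigenvalues, which can only improve it. It excludes $p$ only if

$$S(p)<\alpha\sup_{\psi\ge0}\{-\Lambda_p(\psi)-\Lambda_{p^*}(-\psi)\}.$$

By (7), the supremum is asymptotic to $E^2/(4\sigma^2)$ at small regret $E$. Solving $s(E)=\alpha E^2/(4\sigma^2)$ gives $E\sim2^{10/3}E_\alpha$. The earlier bound is thus asymptotically too large by a factor of at least $2^{10/3}>10$.

### 5.3 Phase transitions

Two further features of the example appear at finite $\alpha$. Let $\alpha_0=\ln2/\ln(1/\Delta)$.

**Theorem 3.** *Consider the EXPLORE/MINE problem, where $\rho$ has no atoms and $1\in\operatorname{supp}\rho$.*

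(a) *We have $u_\alpha<1$ if and only if $\alpha>\alpha_0$. For $\alpha<\alpha_0$, $v^{\rm gibbs}$ converges in probability to $\int r\,d\rho/(2-\Delta)$, the return of a random policy.*

(b) *Let $\rho$ be uniform and $0<\epsilon<1/4$. For all $\Delta$ sufficiently close to one,*

$$v(M_\alpha)\subset[\tfrac12-\epsilon,\tfrac12+\epsilon]\cup[1-\epsilon,1]\qquad\text{for all }\alpha\ge\alpha_0 .$$

*Only the first interval is met at $\alpha_0$, and only the second for $\alpha\ge(1+\epsilon)\alpha_0$. At some intermediate $\alpha$, both are met.*

*Proof.* (a) For fixed $\eta>0$, dominated convergence gives $G_m(\psi,\psi+\ln\Delta+\eta)\to0$ as $\psi\to\infty$. By (8), $J_p(1)=\ln(1/\Delta)$ for every $p$. This proves the first claim, and also that $M_{\alpha_0}=\{p_0\}$.

The richest state is almost surely unique. A walk attains the largest possible score exactly when it mines that state for all $T$ steps. This event has the same probability, at least $\Delta^T/N$, for each of the $2^{N-1}$ policies that mine there. For $\alpha<\alpha_0$, at least one of them succeeds with probability tending to one. Given success, the winner is uniform among these policies by symmetry. Eq. (2) and the law of large numbers give its return.

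(b) Take $\Delta\to1$ along a sequence, with arbitrary $\alpha\ge\alpha_0$ and $p\in M_\alpha$. Here $\delta=1-\Delta$, $\delta\alpha_0\to\ln2$ and $v^*\to1$. Pass to a subsequence on which $\mu=\int m\,d\rho$ converges.

If $\mu\to0$, then $S(p)\to0$ by Jensen's inequality, and (10) gives $v(p)\to1$.

Suppose instead that $\mu$ has a positive limit. Choose $t$ with $t(R)\ge u_\alpha\ge v^*$ and $\alpha I_p(t)\le S(p)$. Put $\eta=\sqrt{1-v^*}\to0$. By Markov's inequality, $t$ gives mass at least $1-\eta$ to the set $\{a=1,\ r\ge1-\eta\}$.

Let $f(r,0)=1$. Let $f(r,1)$ equal $1/2$ for $r\le1-2\eta$, equal $\mu/(4\eta)$ for $r\ge1-\eta$, and be linear in between. Then $p(f)\le(1-\mu)+\mu/2+\mu/2=1$, so

$$\ln\frac f{P_pf}\ge1-\frac{P_pf}f\ge(1-d)\Big(1-\frac1f\Big).$$

Integrating against $t$ gives

$$I_p(t)\ge\delta\big[(1-\eta)(1-4\eta/\mu)-\eta\big]=(1-o(1))\delta .$$

Consequently $(1-o(1))(\alpha/\alpha_0)\ln2\le S(p)\le\ln2$. This forces $\alpha/\alpha_0\to1$ and $m\to1/2$ in $L^2(\rho)$. By (2), $v(p)\to1/2$.

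The sequence was arbitrary, so the inclusion and the claim for $\alpha\ge(1+\epsilon)\alpha_0$ follow. The claim at $\alpha_0$ follows from $M_{\alpha_0}=\{p_0\}$.

Finally, fix $\Delta$. Since $J_p$ is convex with $J_p(0)=0$, we have $(\alpha/\alpha')u_\alpha\le u_{\alpha'}\le u_\alpha$ for $\alpha<\alpha'$. Hence $u_\alpha$ is continuous, and by semicontinuity the graph of $\alpha\mapsto M_\alpha$ is closed. For each of the two intervals, the set of $\alpha$ at which it is met is therefore closed. These two nonempty sets cover the connected set $[\alpha_0,\infty)$, so they intersect. ∎

## 6 Conclusions

For dense MDPs, the Gibbs learning curve is governed by the single variational problem (9). Under the assumptions of Theorem 2, its tail depends only on the variance of the optimal return and on the distribution of small action gaps. The EXPLORE/MINE family alone displays a plateau, a discontinuous transition, a continuum of power laws and a $(\ln\alpha)/\alpha$ law.

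Theorem 3(b) shows that $M_\alpha$ can contain more than one profile, so Theorem 1(a) must allow a set of solutions. We have not determined every $\alpha$ at which this happens for a given unperturbed reward function. Theorems 2 and 3 hold regardless. Sparse transition matrices, and evaluations that share randomness among policies, lie outside our analysis.

## A Eigenvalues

**Proof of Lemma 3.** Let $\xi$ be the positive right eigenvector of the finite transfer matrix, normalized by $\sum_i\xi_i=N$. Let $\nu_N$ be the probability measure with mass $\xi_i/N$ at $z_i$. Pass to a subsequence along which $\lambda^\pi$ tends to its lower limit $\lambda\ge1$ and $\nu_N\to\nu$.

Put $\tilde d=e^{\psi R}d$ and $w(z)=e^{\psi R(z)}\int k(z,y)\,\nu(dy,da)\ge\delta$. The eigenvalue equation reads

$$(\lambda^\pi-\tilde d(z_i))\,\xi_i=w(z_i)+o(1),$$

uniformly in $i$. Hence $\lambda^\pi>\tilde d(z_i)$ for all $i$ once $N$ is large. Since $p$ has full support, the points $z_i$ become dense in $Z$, and so $\lambda\ge\max\tilde d$.

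For $\lambda'>\lambda$, the function $f=w/(\lambda'-\tilde d)$ is continuous and positive. The eigenvalue equation gives $\xi_i\ge f(z_i)$ for all $i$ and large $N$. Thus $\nu\ge fp$ as measures, and

$$Kf\le\tilde df+w=\lambda'f .$$

By (6), $\Lambda_p(\psi)\le\ln\lambda'$. Let $\lambda'\downarrow\lambda$. ∎

**Proof of (8).** In the example, $P_pf=df+(1-d)p(f)$. Normalize $f>0$ by $p(f)=1$. Then $Kf\le e^\theta f$ holds exactly when $\theta>\psi+\ln\Delta$, $f(r,0)\ge g_0$ and $f(r,1)\ge g_1(r)$. Such an $f$ exists exactly when $\theta>\psi+\ln\Delta$ and $G_m(\psi,\theta)\le1$. Now use (6), with monotone convergence at the endpoint. ∎

**Proof of (16).** First, $u_\alpha>v^*$. Indeed, $p^*_\eta$ has entropy at least $\eta\ln2$ and regret $O(\eta)$, so Lemma 2(d) gives $J_{p^*_\eta}(v^*+\eta)=O(\eta^2)$.

Let $p\in M_\alpha$ and $u=u_\alpha\in(v^*,1)$. Then $S(p)\ge\alpha J_p(u)>0$. By (11), $p$ maximizes $S(p)-\alpha J_p(u)$ over $\mathcal P$.

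Since $\Lambda_p(\psi)\ge\psi+\ln\Delta$, the supremum defining $J_p(u)$ is attained at some $\psi>0$. This point is unique. Otherwise $\Lambda_p$ would be affine with slope $u<1$ on an interval, and hence strictly above $\psi+\ln\Delta$ in its interior. Then $G_m=1$ along that segment, contradicting the strict convexity of $G_m$ along it.

Put $\theta=\Lambda_p(\psi)$. We claim that $G_m(\psi,\theta)=1$. If it were smaller, (8) would place $(\psi,\theta)$ on the line $\theta=\psi+\ln\Delta$. A small move along this line multiplies $g_0$ and $g_1$ by factors uniformly close to one. So $\Lambda_p$ would have slope $1\ne u$ near $\psi$, a contradiction.

Next, suppose that another profile $p'$ has $S(p')>S(p)$ and $G_{m'}(\psi,\theta)>1$. By Fatou's lemma, $G_{m'}>1$ near $(\psi,\theta)$. Since $G_m$ is affine in $m$, eq. (8) shows that $\tilde p=(1-\eta)p+\eta p'$ has $\Lambda_{\tilde p}\ge\Lambda_p$ on a neighborhood of $\psi$ that does not depend on $\eta$. Elsewhere, $\Lambda_{\tilde p}\ge\Lambda_p+\ln(1-\eta)$. Uniqueness of $\psi$ now gives $J_{\tilde p}(u)\le J_p(u)$ for small $\eta$. But $S(\tilde p)>S(p)$, contradicting the maximality of $p$.

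The indicator of $\{g_1>g_0\}$ has $G>1$, because $S(p)>0$ and $g_1\ne g_0$ almost everywhere. Mixing with this indicator extends the contradiction to the case $G_{m'}=1$. Hence $m$ maximizes $S$ under the strictly feasible affine constraint $G_m\ge1$.

Finally, $g_1$ is integrable. Otherwise the constant $1/2$ would be feasible, so $m\equiv1/2$ and $G_m=\infty$. Lagrange duality now provides $\zeta\ge0$ such that $m$ maximizes $S+\zeta G_m$. Pointwise maximization gives (16). ∎
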